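\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\supp}{supp}

\title{The Number of Rounds Needed for Pairwise Stability\\
with Strictly Increasing Valuation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns one-to-one two-sided markets with arbitrary strictly increasing valuations, $k$ participants on the smaller side, and at most $W$ integer prices for each pair. In one round, each pair reports its two valuations at a single price. We give a polynomial-time algorithm that finds a pairwise stable outcome in $(2k+1)(\lfloor\log_2W\rfloor+1)$ rounds. In the absence of ties the outcome is buyer-optimal. For fixed $k$ and $W\to\infty$, with buyers on the larger side, even a randomized algorithm needs $(2k-o(1))\log_2W$ rounds to find the buyer-optimal outcome, and $(k-o(1))\log_2W$ rounds to find any pairwise stable outcome. The algorithm extends to $n$ participants with integer quotas on an arbitrary graph. There it finds a stable half-integral allocation in $(n+1)(\lfloor\log_2W\rfloor+1)$ rounds and, in the absence of ties, decides whether an integral one exists.
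\end{abstract}

\section{Introduction}

In a matching market, participants form pairs and each pair agrees on a payment. An outcome is pairwise stable if nobody would rather stay alone and no two participants can both gain by trading with each other at some feasible price. Valuations are known only to the participants, so a procedure that looks for such an outcome must quote prices and collect responses. We ask how many rounds of quotation this takes.

The subject begins with the marriage model of Gale and Shapley \cite{GS}, which has no money, and the assignment game of Shapley and Shubik \cite{SS}, in which utility is linear in money. Crawford and Knoer \cite{CK} introduced an adjustment process for discrete salaries, and Demange and Gale \cite{DG} studied nonlinear utility of continuous money. Ali and Farooq \cite{AF} considered bounded integer prices with linear valuations. Ali and Javaid \cite{AJ} allowed all strictly increasing valuations, and their main theorem is that a price-lowering algorithm stops at a pairwise stable outcome. Their proof bounds the number of iterations only through the total length of the price ranges. They ask for a polynomial algorithm and for a many-to-many extension.

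Two recent results bear on this question. For continuous money, Aziz \cite[Appendix E]{Az} finds the buyer-optimal equilibrium of $n$ participants with $O(n^5\log n)$ queries to the valuations and their inverses; this is a bound on queries and not on time. Chen and Daskalakis \cite{CD} approximate fixed points of $\ell_1$-nonexpansive maps in polynomial time in a real-arithmetic model, with a number of evaluations of degree six in the dimension. Deferred acceptance can be written as such a map, so their theorem offers a route to a polynomial bound. Our aim is to go from a polynomial bound to the right bound.

Suppose that the smaller side has $k$ members and that each pair has at most $W$ prices, and put $L=\lfloor\log_2W\rfloor+1$. In a round, the valuations of each pair are evaluated at one price; inverses are not available. For the model of \cite{AJ} we prove the following.
\begin{itemize}
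\item A pairwise stable outcome can be found in polynomial time and $(2k+1)L$ rounds. Without ties it is buyer-optimal (Theorems \ref{rounds} and \ref{main}).
\item Let buyers outnumber sellers, and let $k$ be fixed and $W\to\infty$. The buyer-optimal outcome requires $(2k-o(1))L$ rounds, so the algorithm is optimal up to about one binary search. An arbitrary pairwise stable outcome requires $(k-o(1))L$ rounds. The order $kL$ is optimal for both tasks as soon as $\log W$ exceeds a constant multiple of $k\log(2k)$ (Theorem \ref{lower}).
\item With $m$ pairs, the least total number of quotes for a deterministic algorithm lies between $mL$ and $(m+O(k^3))L$, for every $W$ (Theorem \ref{quotes}).
\end{itemize}

The algorithm needs neither two sides nor unit quotas. On any graph with $n$ participants and integer quotas, it finds a stable half-integral allocation in $(n+1)L$ rounds, and without ties it decides whether a pairwise stable outcome exists. This extends results of Irving \cite{Ir} and Tan \cite{Tan} to exponentially many prices for each pair. With ties the decision problem is NP-complete even without money \cite{Ro}. Markets without two sides were also studied by Alkan and Tuncay \cite{AT} for continuous payments, and by Karzanov \cite{Ka} for integer choice functions.

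Several tools come from earlier work. Stable allocations, and their uniqueness for nondegenerate quotas in two-sided markets, are due to Ba\"iou and Balinski \cite{BB}. We solve explicitly listed markets with the algorithm of Bir\'o and Fleiner \cite{BF}. We measure progress against the small support of an unknown solution, as Clarkson \cite{Cl} does for linear programs. The idea of refining a coarse problem everywhere, knowing that at least one refinement is useful, appears in Fan and Kim \cite{FK} and in \cite{CD}. Hiding one layer of an instance behind another is a standard device in lower bounds for parallel search \cite{KUW}.

Section 2 presents the model and Section 3 the way prices are quoted. Section 4 develops the structure of stable allocations. The algorithm is stated in Section 5 and analysed in Section 6. Section 7 contains the lower bounds.

\section{The Model Description}

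A market is a simple graph $(N,E)$ with $n$ participants and $m$ pairs. In a pair $e=(i,j)$, participant $j$ pays participant $i$ an integer price $p\in[\underline\pi_e,\overline\pi_e]$. The bounds are integers, and each range contains between $1$ and $W$ prices. We call $c=(e,p)$ a \emph{contract} with \emph{ends} $i$ and $j$. Its \emph{value} is $f_{ij}(p)$ for $i$ and $f_{ji}(-p)$ for $j$, where $f_{ij}$ and $f_{ji}$ are strictly increasing. A contract is \emph{acceptable} if both values are nonnegative. The market is \emph{tie-free} if each participant gives distinct positive values to its acceptable contracts.

Each participant $v$ has a positive integer quota $b_v$; in the proofs we also use positive rational quotas. For a nonnegative vector $x$ indexed by contracts, let $x(v)$ be the sum of $x_c$ over the contracts at $v$. The contracts with $x_c>0$ are \emph{used}, and they form $\supp x$. A participant is \emph{full} if $x(v)=b_v$. The payoff $q_v$ is the least value to $v$ of a used contract at $v$ if $v$ is full, and is $0$ otherwise. Consider two conditions:
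\begin{description}
\item[(p1)] every used contract is acceptable, and $x(v)\le b_v$ for all $v$;
\item[(p2)] $f_{ij}(p)\le q_i$ or $f_{ji}(-p)\le q_j$ for every contract $((i,j),p)$.
\end{description}
A vector satisfying (p1) is an \emph{allocation}. It is \emph{pairwise stable} if it also satisfies (p2). An integral allocation is an \emph{outcome}. When quotas exceed one, a pair may trade several units.

The market is \emph{two-sided} if $N$ is the disjoint union of sellers $U$ and buyers $V$, with $E\subseteq U\times V$. We then write $k=\min\{|U|,|V|\}$. It is \emph{one-to-one} if all quotas are $1$. A two-sided one-to-one market with $E=U\times V$ is the model of \cite{AJ}, with the same notion of pairwise stability. A pairwise stable outcome is \emph{buyer-optimal} if no buyer has a higher payoff in another one.

\section{The Price Quotation Mechanism}

An algorithm knows the graph, the quotas and the price ranges. A \emph{quote} names a contract and returns its two values. A \emph{round} consists of at most one quote for each pair, chosen from the answers of earlier rounds. Our algorithm only compares a participant's values with each other and with zero. We count a quote or a comparison as one step, and \emph{polynomial time} means polynomial in $n$ and the bit length of the price bounds and quotas. Throughout, $L=\lfloor\log_2W\rfloor+1$.

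It is convenient to break ties. For each $v$, order the contracts at $v$ and a symbol $\emptyset$ of value zero by decreasing value. Among equal values, put $\emptyset$ last and use a fixed numbering of the pairs. Denote this strict order by $\succ_v$. A contract is acceptable exactly when both ends prefer it to $\emptyset$.

For an allocation $x$, the \emph{threshold} $\tau_v(x)$ is the worst used contract at $v$ if $v$ is full, and $\emptyset$ otherwise. A contract $c$ \emph{blocks} $x$ if $c\succ_v\tau_v(x)$ at both ends $v$. Given a set $Y$ of contracts, $x$ is \emph{stable in $Y$} if $\supp x\subseteq Y$ and no contract of $Y$ blocks $x$. It is \emph{stable} if it is stable in the set of all contracts.

Since $q_v$ is the value of $\tau_v(x)$, a stable allocation is pairwise stable. In a tie-free market the converse holds too, because a blocking contract is acceptable and its values therefore differ from those of the thresholds.

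Every used contract $c$ satisfies $c\succeq_v\tau_v(x)$ at both ends. Hence:
\begin{equation}\label{own}
\text{if $x$ is stable in $Y$, each used contract is the threshold of one of its ends.}
\end{equation}

\section{The Characterization of Stable Allocations}

We regard contracts as edges of a multigraph on $N$. The first lemma is a form of the familiar opposition of interests between two stable matchings.

\begin{lemma}\label{compare}
Let $x$ and $y$ be stable in $Y$ for the same quotas, and let $Q$ be the set of ends of the contracts on which they differ. There is a partition $Q=P\cup M$ such that:
\begin{description}
\item[(i)] every contract with $x_c\ne y_c$ joins $P$ to $M$;
\item[(ii)] $x(v)=y(v)$ for all $v\in N$, and all members of $Q$ are full;
\item[(iii)] if $x_d=y_d>0$, then $d\ne\tau_v(x)$ for $v\in P$ and $d\ne\tau_v(y)$ for $v\in M$.
\end{description}
\end{lemma}

\begin{proof}
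Call $c$ positive if $x_c>y_c$ and negative if $x_c<y_c$. Let $P$ consist of the participants $v$ having a positive contract $c\preceq_v\tau_v(y)$. Let $M$ consist of those having a negative contract $c\preceq_v\tau_v(x)$. By stability, each positive contract has an end in $P$ and each negative contract has an end in $M$.

Take $v\in P$ with its positive contract $c$. As $\tau_v(y)\succeq_v c\succ_v\emptyset$, the participant $v$ is full in $y$, so $x(v)\le y(v)$. A contract $d\ne c$ at $v$ that is used by $y$ satisfies $d\succeq_v\tau_v(y)\succeq_v c$, and hence
\[
d\succ_v c\succeq_v\tau_v(x).
\]
Applied to negative contracts, this shows $v\notin M$. Applied to contracts with $x_d=y_d>0$, it gives (iii) for $P$. The statements for $M$ are symmetric.

Let $Z^+$ and $Z^-$ be the sums of $|x_c-y_c|$ over the positive and the negative contracts. Let $z^+(v)$ and $z^-(v)$ be the same sums restricted to contracts at $v$. A negative contract has at most one end in $P$, so
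\[
Z^+\le\sum_{v\in P}z^+(v)\le\sum_{v\in P}z^-(v)\le Z^-.
\]
The symmetric chain for $M$ gives $Z^-\le Z^+$, so both chains consist of equalities. Thus each positive or negative contract has exactly one end in $P$ and one in $M$, and $z^+(v)=z^-(v)$ on $P\cup M$. This proves (i) and (ii).
\end{proof}

Call the quotas \emph{generic} if distinct subsets of $N$ have distinct total quotas.

\begin{lemma}\label{unique}
For generic quotas, at most one allocation is stable in $Y$.
\end{lemma}

\begin{proof}
Suppose that $x\ne y$ are both stable in $Y$, and apply Lemma \ref{compare}. Let $K$ be a component of $\supp x\cup\supp y$ that meets $Q$. Outside $Q$ the thresholds of $x$ and $y$ agree.

Consider a contract with $x_d=y_d>0$. If it has an end in $P$, then by (iii) and (\ref{own}) it is the threshold in $x$ of its other end, and by (iii) that end is not in $P$. The same holds for $M$ and $y$. Together with (i) and (\ref{own}), this yields two facts. Every contract of $K$ with both ends in $Q$ joins $P$ to $M$. Every other contract of $K$ is the threshold of an end outside $Q$.

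The number of contracts of the second kind is therefore at most the number of full members of $K\setminus Q$. After $K\cap Q$ is shrunk to one vertex, these contracts connect $|K\setminus Q|+1$ vertices. So they form a tree, and all members of $K\setminus Q$ are full. It follows that $K$ is obtained from a bipartite graph by attaching trees, and that all its members are full in $x$. Its two colour classes then have equal total quotas, a contradiction.
\end{proof}

We use the following result of Bir\'o and Fleiner \cite{BF}. Take a simple graph with positive integer quotas, in which each vertex strictly ranks its edges and every edge is acceptable. Then a stable allocation exists, and one can be computed in time polynomial in the size of the graph and the bit length of the quotas. (Their model also has edge capacities, which we take larger than all quotas.) Parallel contracts are removed by the six-cycle construction of Cechl\'arov\'a and Fleiner \cite{CF}.

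\begin{lemma}\label{solve}
For rational quotas and an explicitly listed set $Y$ of contracts with known values, an allocation stable in $Y$ exists. It can be found in time polynomial in $n$, $|Y|$ and the bit length of the quotas.
\end{lemma}

\begin{proof}
Discard the unacceptable contracts and scale the quotas to integers. Let $B$ be one more than the largest quota. Replace each contract $c$, with ends $u$ and $v$, by a cycle $g_0,\dots,g_5$ of new vertices of quota $B$ and two edges $ug_0$ and $vg_3$. These two edges take the place of $c$ in the orders of $u$ and $v$. Each $g_h$ ranks $g_{h+1}$ first and $g_{h-1}$ last, with indices modulo $6$.

Compute a stable allocation of this simple graph, and let $y_h$ be the amount on $g_hg_{h+1}$. That edge does not block, so either $y_h=B$ or $g_{h+1}$ is full. In both cases $g_{h+1}$ is full. Comparing the even and the odd vertices of the cycle shows that $ug_0$ and $vg_3$ carry the same amount. Call it $x_c$.

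Suppose that $c$ blocks $x$. Since $ug_0$ and $vg_3$ do not block, we must have $y_5=y_2=0$. Then $y_4=B$ and $y_3=0$, so $vg_3$ carries $B$. This exceeds the quota of $v$.
\end{proof}

Number the participants $1,\dots,n$ and perturb the integer quotas by
\begin{equation}\label{perturb}
b'_v=b_v+\delta_v,\qquad |\delta_v|=2^{-v-1}.
\end{equation}
In a two-sided market take $\delta_v>0$ for sellers and $\delta_v<0$ for buyers. In other markets take all $\delta_v>0$. A nonempty signed sum of distinct $\delta_v$ is nonzero and has absolute value less than $1/2$, so $b'$ is generic. By Lemmas \ref{unique} and \ref{solve}, the whole market has exactly one stable allocation for $b'$. We denote it by $x^*$ and put $s=|\supp x^*|$.

\begin{lemma}\label{round}
We have $s\le n$. In a two-sided market $s\le n-1$, and in a two-sided one-to-one market $s\le2k$.

From $x^*$ one can compute, in polynomial time and without quotes, a stable allocation $\bar x$ for the quotas $b$ with $\tau_v(\bar x)\succeq_v\tau_v(x^*)$ for all $v$. The vector $2\bar x$ is integral, and the contracts on which $\bar x$ is not integral form vertex-disjoint odd cycles.
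\end{lemma}

\begin{proof}
By (\ref{own}), each component of $(N,\supp x^*)$ has at most as many contracts as full members. By genericity, a component whose members are all full is not bipartite. So each component is of one of two types:
\begin{itemize}
\item a tree with exactly one member that is not full, called its root;
\item a graph with exactly one cycle, which is odd, and with all members full.
\end{itemize}
This gives the first two bounds on $s$. In a two-sided one-to-one market both sides trade the same total amount. The larger side therefore has fewer than $k+1/2$ full members, and $s\le2k$.

Define $\bar x$ on $\supp x^*$ by the equations $\bar x(v)=b_v$ for all $v$ that are full in $x^*$. These equations have a unique solution, found by repeatedly removing leaves other than roots and then solving on the odd cycles. The amount on a contract outside the cycles is a signed sum of quotas of distinct participants. The amount on a cycle contract is half of such a sum. The same formulas with $b'$ give $x^*$. Hence $2\bar x$ is integral and $|\bar x_c-x^*_c|<1/2$, which forces $\bar x_c\ge0$.

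At a root $r$, the integer $\bar x(r)$ is a signed sum of the quotas of the other members of its tree. Thus
\[
\bar x(r)\le x^*(r)+\sum_{v\ne r}|\delta_v|<b_r+\tfrac12 ,
\]
and $\bar x$ is an allocation. Full participants remain full and no new contract is used. So no threshold falls, and $\bar x$ is stable. Finally, the amounts on two consecutive contracts of a cycle have an integer sum. On each cycle, either all amounts are integers or none is.
\end{proof}

\section{An Algorithm for Finding a Pairwise Stable Outcome}

The algorithm solves the market formed by the contracts quoted so far. For each pair, it then bisects the interval of prices at which that pair might still block.

\begin{description}
\item[Input:] A market whose valuations are available through quotes.
\item[Output:] The allocation $\bar x$ of Lemma \ref{round}.
\item[Step 0:] Define $b'$ by (\ref{perturb}) and let $Y$ be empty.
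\item[Step 1:] By Lemma \ref{solve}, compute the allocation $x$ that is stable in $Y$ for the quotas $b'$.
\item[Step 2:] For each pair $e=(i,j)$ put
\begin{align*}
\alpha_e&=\max\bigl(\{\underline\pi_e-1\}\cup\{p:(e,p)\in Y,\ (e,p)\preceq_i\tau_i(x)\}\bigr),\\
\beta_e&=\min\bigl(\{\overline\pi_e+1\}\cup\{p:(e,p)\in Y,\ (e,p)\preceq_j\tau_j(x)\}\bigr),
\end{align*}
and $J_e=\{p\in\mathbb Z:\alpha_e<p<\beta_e\}$. If every $J_e$ is empty, go to Step 4.
\item[Step 3:] In one round, quote the price $\lfloor(\alpha_e+\beta_e)/2\rfloor$ for each pair $e$ with $J_e$ nonempty. Add these contracts to $Y$ and go to Step 1.
\item[Step 4:] Apply the rounding of Lemma \ref{round} to $x$ and stop.
\end{description}

\section{Existence of Pairwise Stability in Few Rounds}

A \emph{gap} of a pair is a maximal interval of its feasible prices that have not been quoted. We first show that no contract can block for long.

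\begin{lemma}\label{gap}
At Step 2, every contract $(e,p)$ that blocks $x$ has $p\in J_e$. A fixed contract blocks the current allocation in at most $L$ iterations.
\end{lemma}

\begin{proof}
By monotonicity, $p\le\alpha_e$ implies $(e,p)\preceq_i\tau_i(x)$, and $p\ge\beta_e$ implies $(e,p)\preceq_j\tau_j(x)$. This proves the first claim.

A quoted price in $J_e$ would give a contract of $Y$ that blocks $x$. So a nonempty $J_e$ is a gap. Step 3 splits a gap of size $g$ into gaps of size at most $\lfloor g/2\rfloor$, and gaps never grow. Each time $(e,p)$ blocks, the gap containing $p$ is split in this way. After $L$ such iterations $(e,p)$ belongs to $Y$, and it cannot block again.
\end{proof}

\begin{theorem}\label{rounds}
The algorithm runs in polynomial time and reaches Step 4, with $x=x^*$, after at most $(s+1)L$ rounds. This is at most $(n+1)L$ in every market, $nL$ in a two-sided market, and $(2k+1)L$ in a two-sided one-to-one market.
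\end{theorem}

\begin{proof}
Suppose that $x\ne x^*$ at Step 1. Then some contract of $\supp x^*$ blocks $x$. Otherwise both $x$ and $x^*$ would be stable in $Y\cup\supp x^*$, contrary to Lemma \ref{unique}. By Lemma \ref{gap}, the algorithm does not stop in such an iteration, and there are at most $sL$ such iterations.

Once $x=x^*$, the set $Y$ contains $\supp x^*$. By Lemma \ref{unique}, Step 1 returns $x^*$ from then on. The thresholds no longer change, so each round replaces $J_e$ by a subset of at most half its size. After at most $L$ further rounds, all $J_e$ are empty.

The three bounds follow from Lemma \ref{round}. We always have $|Y|\le m(n+1)L$, and the perturbation adds $O(n)$ bits to each quota. The time is therefore polynomial by Lemma \ref{solve}.
\end{proof}

The next theorem describes the output. Its part (i) contains the existence theorem of \cite{AJ}.

\begin{theorem}\label{main}
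The output $\bar x$ is a pairwise stable half-integral allocation. Moreover:
\begin{description}
\item[(i)] in a two-sided market, $\bar x$ is a pairwise stable outcome;
\item[(ii)] a tie-free market has a pairwise stable outcome if and only if $\bar x$ is integral;
\item[(iii)] in a tie-free two-sided one-to-one market, $\bar x$ is buyer-optimal.
\end{description}
\end{theorem}

\begin{proof}
The first assertion and (i) follow from Theorem \ref{rounds} and Lemma \ref{round}. For the other parts, let $y$ be a pairwise stable outcome of a tie-free market. Then $y$ is stable.

By Lemma \ref{compare}(i), the contracts on which $\bar x$ and $y$ differ form a bipartite graph. They include all contracts on which $\bar x$ is not integral. The latter form odd cycles, so there are none. This proves (ii).

For (iii), let $T$ be the set of buyers $j$ with $\tau_j(y)\succ_j\tau_j(x^*)$. They are matched in $y$. Let $S$ be the set of their partners, so that $|S|=|T|$. Take $i\in S$ and let $c$ be its contract in $y$. Since $c$ does not block $x^*$, we have $c\preceq_i\tau_i(x^*)$. In particular, $i$ is full in $x^*$.

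Let $d\ne c$ be a contract used by $x^*$ that joins $i$ to a buyer $j$. Then $d\succ_i c$. As $d$ is not used by $y$ and does not block $y$,
\[
\tau_j(y)\succ_j d\succeq_j\tau_j(x^*),
\]
so $j\in T$. Thus in $x^*$ the members of $S$ are full and trade only with $T$. This gives $\sum_{i\in S}b'_i\le\sum_{j\in T}b'_j$. But $b'_i>1$ for sellers and $b'_j<1$ for buyers, so $T$ is empty. Hence $\tau_j(y)\preceq_j\tau_j(x^*)\preceq_j\tau_j(\bar x)$ for every buyer $j$.
\end{proof}

\section{Optimality of the Algorithm}

We construct tie-free markets in the model of \cite{AJ} that force many binary searches to be carried out one after another.

Fix positive integers $t$ and $\ell$, and put
\[
D=40t^2\ell,\qquad w=2^\ell D^t,\qquad \eta=\frac1{8w}.
\]
Let $I_1=\{0,\dots,w-1\}$. For $1\le h<t$, divide $I_h$ into $D$ equal intervals and choose one of them uniformly at random as $I_{h+1}$. Then $|I_h|\ge2^\ell D$ for all $h\le t$. Put $z_h=\min I_h$ and $z_{t+1}=z_t$.

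An \emph{arm} is a path $v_0,\dots,v_t$ of alternating buyers and sellers that starts with a buyer. Its pairs $e_h=v_{h-1}v_h$ all have the price range $I_1$. Each $e_h$ receives a \emph{hidden price} $a_h$, chosen uniformly and independently from $I_h$, and we write $c_h=(e_h,a_h)$. For $z\in I_h$ define
\begin{equation}\label{step}
S_h(p,z)=
\begin{cases}
p & \text{if } p\notin I_h,\\
\min I_h-1+\frac{p+1}{2w} & \text{if } p\in I_h,\ p<a_h,\\
z & \text{if } p=a_h,\\
\max I_h+\frac{p+1}{2w} & \text{if } p\in I_h,\ p>a_h.
\end{cases}
\end{equation}
This function is strictly increasing in $p$, and its values are multiples of $4\eta$ in $(-1,w)$. Let $\sigma(v)$ be $1$ for a seller and $-1$ for a buyer. The contract $(e_h,p)$ has the values
\[
2w+\sigma(v_{h-1})S_h(p,z_h)+\eta\quad\text{for }v_{h-1},
\qquad
2w+\sigma(v_h)S_h(p,z_{h+1})\quad\text{for }v_h,
\]
except that the term $2w$ is omitted for $v_0$. Put $c_0=\emptyset$. For $v_{h-1}$, the value of $(e_h,p)$ minus that of $c_{h-1}$ is $\sigma(v_{h-1})(S_h(p,z_h)-z_h)+\eta$. So every contract $d$ of the pair $e_h$ satisfies
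\begin{equation}\label{chain}
d\succ_{v_{h-1}}c_{h-1}\iff d\succeq_{v_{h-1}}c_h .
\end{equation}

We use two random one-to-one markets, each with $k$ sellers and $k+1$ buyers.
\begin{description}
\item[Market A] is one arm with $t=2k$.
\item[Market B] consists of two arms with $t=k$ that share their last participant, the \emph{centre}. The arms have the same intervals $I_h$ and independent hidden prices. We add $\eta$ to the centre's values on the second arm, except at the hidden price, where we add $\xi\eta$. Here $\xi\in\{-1,1\}$ is an independent uniform sign.
\end{description}
Every other seller--buyer pair has a single price, with negative values. Further buyers can be added in the same way.

All valuations are strictly increasing. At each interior participant of the path, the values are positive; they are multiples of $4\eta$ on one of its two pairs and odd multiples of $\eta$ on the other. No value at an end of the path is zero. So both markets are tie-free.

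\begin{lemma}\label{reveal}
In Market A, the buyer-optimal outcome uses $c_t$. In Market B, the set of matched participants of any pairwise stable outcome determines $\xi$.
\end{lemma}

\begin{proof}
In Market A, take the outcome $\{c_2,c_4,\dots,c_t\}$. In Market B, take the hidden contract that the centre prefers, and the hidden contracts of every second pair along the path from it in both directions.

Both outcomes are stable. A matched pair cannot block, since any change of price harms one of its members. If $e_h$ is unmatched, the threshold of $v_{h-1}$ is $c_{h-1}$. By (\ref{chain}), a blocking contract on $e_h$ would be at least as good as $c_h$ for $v_{h-1}$, and hence no better than $c_h$ for $v_h$. But $v_h$ either holds $c_{h+1}$, which it prefers to $c_h$ by (\ref{chain}), or is the centre and holds its preferred hidden contract.

By Lemma \ref{compare}(ii), all pairwise stable outcomes match the same participants. In Market B exactly one end of the path is unmatched, and changing $\xi$ changes that end. This proves the second claim.

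In Market A, every pairwise stable outcome $y$ matches the pairs $e_2,e_4,\dots,e_t$. We show by induction that $\tau_{v_h}(y)\preceq_{v_h}c_h$ for even $h$. This holds for $h=0$. If it holds for $h<t$, then $v_h$ prefers $c_{h+1}$ to its threshold, by (\ref{chain}). So the seller $v_{h+1}$ must prefer its own contract to $c_{h+1}$. By (\ref{chain}) again, that contract has price at least $a_{h+2}$, which is the claim for $h+2$. Thus $\{c_2,c_4,\dots,c_t\}$ is the unique buyer-optimal outcome.
\end{proof}

\begin{lemma}\label{hide}
A randomized algorithm that uses at most $t\ell$ rounds names $a_t$ in Market A with probability at most $1/8$. It names $\xi$ in Market B with probability at most $3/5$.
\end{lemma}

\begin{proof}
We may fix the coins of the algorithm. Divide the rounds into $t$ stages of $\ell$ rounds each. Consider a \emph{modified run}, in which the quotes of stage $h$ are answered as follows on each arm.
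\begin{itemize}
\item On $e_g$ with $g<h$, the answers are true.
\item On $e_h$, the answers are true, except that the second line of (\ref{step}) is used at $p=a_h$.
\item On $e_g$ with $g>h$, the first line of (\ref{step}) is always used.
\end{itemize}
Pairs outside the arms receive true answers. The amount added to the centre's values on the second arm is always $\eta$.

The modified run does not depend on $\xi$. Up to the end of stage $h$, it depends only on $I_1,\dots,I_h$ and the hidden prices of $e_1,\dots,e_h$. Say that stage $h$ \emph{fails} if it quotes a pair $e_h$ at its hidden price, or a pair $e_g$ with $g>h$ at a price in $I_{h+1}$. If no stage fails, the modified run coincides with the true run.

To bound the first kind of failure, choose an arm. Fix $I_1,\dots,I_h$ and all hidden prices of index at most $h$ other than its $a_h$. Each quote on its pair $e_h$ then has at most two possible answers, and no other answer up to the end of stage $h$ involves $a_h$. The prices quoted on this pair in stage $h$ therefore lie in a fixed binary decision tree of depth $\ell$. This tree contains fewer than $2^\ell$ prices. So $a_h$ is quoted with probability at most $2^\ell/|I_h|\le1/D$.

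For the second kind, condition on $I_1,\dots,I_h$ and the hidden prices of index at most $h$. The at most $2t\ell$ quotes of stage $h$ on the arms are then fixed, while $I_{h+1}$ is uniform among $D$ disjoint intervals. This kind has probability at most $2t\ell/D$.

Hence some stage fails with probability at most $t(2+2t\ell)/D\le1/10$. In Market A the decision tree of the last stage has at most $2^\ell$ leaves, so the modified run names $a_t$ with probability at most $1/D\le1/40$. In Market B it names $\xi$ with probability at most $1/2$. Adding $1/10$ gives both bounds.
\end{proof}

We can now state the main lower bound. For $W\ge2$ put
\[
\Lambda(t)=t\left\lfloor\log_2W-t\log_2\bigl(40t^2\log_2W\bigr)\right\rfloor .
\]

\begin{theorem}\label{lower}
Consider tie-free two-sided one-to-one markets with $k$ sellers, more than $k$ buyers, and at most $W$ prices for each pair. Suppose that a randomized algorithm, with unlimited computation, succeeds with probability at least $2/3$ on each such market. In the worst case it needs
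\begin{description}
\item[(i)] at least $\Lambda(2k)$ rounds to find the buyer-optimal outcome;
\item[(ii)] at least $\Lambda(k)$ rounds to find any pairwise stable outcome.
\end{description}
\end{theorem}

\begin{proof}
Take Market A with $t=2k$ for (i), and Market B with $t=k$ for (ii). Put $\ell=\Lambda(t)/t$. If $\ell\le0$ there is nothing to prove. Otherwise $\ell\le\log_2W$, and so $w=2^\ell(40t^2\ell)^t\le W$. By Lemmas \ref{reveal} and \ref{hide}, an algorithm with at most $t\ell$ rounds succeeds on the random market with probability less than $2/3$.
\end{proof}

For fixed $k$ and $W\to\infty$, Theorems \ref{rounds}, \ref{main} and \ref{lower} place the least number of rounds for the buyer-optimal outcome between
\[
(2k-o(1))\log_2W\qquad\text{and}\qquad(2k+1+o(1))\log_2W .
\]
If $\log_2W\ge Ck\log_2(2k)$ for a sufficiently large absolute constant $C$, then both $\Lambda(k)$ and $\Lambda(2k)$ are $\Omega(k\log W)$. In this range both tasks take $\Theta(k\log W)$ rounds.

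Our last theorem counts individual quotes and holds for every $W$.

\begin{theorem}\label{quotes}
Consider two-sided one-to-one markets on a given graph with $m$ pairs, each having $W$ prices. Every deterministic algorithm for finding a pairwise stable outcome needs at least $mL$ quotes in the worst case. A polynomial-time algorithm finds one with at most $\bigl(m+k(k+1)(2k+1)\bigr)L$ quotes.
\end{theorem}

\begin{proof}
For the lower bound, let the prices be $1,\dots,W$. At price $p$ the seller's value will be $p\pm2W$ and the buyer's $-p\pm2W$, where the plus sign means acceptance. An adversary keeps an undecided interval for each pair, initially the whole range. Below this interval only the buyer accepts, and above it only the seller accepts. A quote inside an undecided interval of size $g$ is answered so that its larger remaining part, of size $\lfloor g/2\rfloor$, stays undecided.

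Suppose that some pair receives fewer than $L$ quotes. Its interval is then nonempty. If all undecided prices are accepted only by buyers, the empty outcome is the only outcome. If instead the highest undecided price of this one pair is accepted by both members, the empty outcome is not pairwise stable. Both markets have strictly increasing valuations and agree with all answers, so the algorithm errs on one of them.

For the upper bound we may assume $|U|=k$, exchanging the sides and negating prices if necessary. For each pair, use a binary search with $L$ quotes to find the highest-priced contract of nonnegative value to the buyer. Call it the pair's \emph{bid}. Discard the pairs without a bid, since they cannot block. Each seller $i$ keeps the $k+1$ pairs with the best bids under $\succ_i$, or all its remaining pairs if there are fewer. Run the algorithm of Section 5 on the kept pairs. By Theorem \ref{rounds}, this takes at most $k(k+1)(2k+1)L$ further quotes.

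Suppose that $i$ discarded a pair with a bid. Then it kept $k+1$ buyers, and one of them is unmatched in the output $\bar x$. That buyer's bid $c$ does not block, so $c\preceq_i\tau_i(\bar x)$. Every acceptable contract of a discarded pair at $i$ is worse for $i$ than $c$, and therefore does not block. Hence $\bar x$ is stable in the whole market.
\end{proof}

When $E=U\times V$ and the larger side grows faster than $k^2$, the two bounds agree up to a factor $1+o(1)$.

\section{Conclusion}

In the market of Ali and Javaid, a pairwise stable outcome can be found in polynomial time with $(2k+1)L$ rounds of quotes. For wide price ranges this order is optimal. For the buyer-optimal outcome of a tie-free market with more buyers than sellers, the coefficient $2k+1$ cannot be lowered below $2k$. The same algorithm handles integer quotas and markets without two sides. Our lower bounds also show that, when valuations can only be evaluated, no bound in the number of participants alone is possible. They do not apply when inverse valuations are available.

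Three questions remain. For an arbitrary pairwise stable outcome, the coefficient of $\log_2W$ is only known to lie between $k$ and $2k+1$. The number of rounds is not determined when $\log W$ is small compared with $k\log k$. Finally, for complete markets with equal sides, the total number of quotes is only known to lie between the orders $n^2L$ and $n^3L$.

\end{document}
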